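# Learned Kernels Can Be Treated as Fixed: Provable Generalization of Neural Networks at Any Stationarity and Along Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dou and Liang showed that a two-layer ReLU network, at any stationary point of training with weight decay, is the kernel ridge regression for a kernel that it has learned. They proposed this as a route to generalization that needs no global understanding of the optimization. The obstacle is that the kernel is selected from an infinite-dimensional family, using the same labels that it then fits. We prove that this reuse costs only logarithmic factors, provided that complexity is measured by the learned *tangent* kernel. Firstly, in the usual range of the ridge parameter, every stationary network of every width obeys a fixed-kernel bias–variance bound. The bias is the population bias of its learned feature kernel, and the variance is the effective dimension of its learned tangent kernel divided by the sample size. This holds for every bounded target, for Gaussian inputs with arbitrary covariance, and for nearly isotropic sub-Gaussian inputs. Secondly, for the latter inputs, the variance bound holds along the whole gradient flow, with the time-integrated tangent kernel, however far the weights move. The main tool is an inequality for effective dimensions: tensoring a bounded feature map with a $k$-dimensional spherical sub-Gaussian vector multiplies its effective dimension by $k$, up to one logarithm, under arbitrary dependence between the two.

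## 1 Introduction

Suppose that we observe $n$ i.i.d. pairs with $y_i=f_*(x_i)+\xi_i$, where $x_i\sim\mu$ and the noise has size $\tau$. For a kernel chosen before the data are seen, the error of ridge regression is well understood (Caponnetto and De Vito, 2007). Up to lower-order terms it is at most

$$
\text{bias}^2+\frac{\tau^2N(\lambda)}{n},\qquad N(\lambda)=\operatorname{tr}\,\mathcal K(\mathcal K+\lambda)^{-1}. \tag{1.1}
$$

Here $\mathcal K$ is the integral operator of the kernel and $N(\lambda)$ is its *effective dimension*. Gradient flow stopped at time $t$ behaves similarly, with $\lambda=1/t$ (Raskutti et al., 2014).

Dou and Liang (2019) attach two learned kernels to a two-layer network: the feature kernel $H$ and the larger tangent kernel $K$. They show that a stationary network is a ridge regression with $H$. Their Proposition 4.2 then proposes a decomposition of the test error, in the hope of obtaining rates that adapt to $f_*$ without any guarantee of global optimization.

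Two difficulties remain. Firstly, the decomposition contains an "adaptive representation error", which compares the kernel learned from the sample with one learned from the population. Bounding it would require tracking a non-convex flow for infinite time. Secondly, (1.1) cannot be applied directly to the kernel learned from the sample, because that kernel depends on the noise. We answer the following questions.

> Does (1.1) hold for a kernel learned from the same data, at every stationary point, and with which effective dimension?

> Does the dynamic kernel control the fitted noise before stationarity is reached?

Using the trained Jacobian to count parameters is an old heuristic (MacKay, 1992); see also Bona-Pellissier et al. (2024). Existing guarantees carry further costs. Those of Oymak et al. (2019) and Abbas et al. (2021) are local in parameter space. Bounds for learned kernels (Srebro and Ben-David, 2006) pay for the size of the whole kernel family. Suzuki et al. (2020) and Li and Xu (2026) cover deep networks, using spectra of hidden-layer covariances multiplied by layer widths or ranks. Takakura and Suzuki (2024) study the kernel learned by mean-field Langevin dynamics. Chen et al. (2023) give Rademacher bounds through a kernel integrated along training.

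The closest work is Kharel et al. (2026), who bound the stability of regularized nonlinear least squares by an effective dimension of the learned geometry. Their analysis is for fixed design, uses implicit differentiation, and involves a curvature term. They note that it does not carry over directly to random design. Our results concern two-layer ReLU networks only. For these they hold in random design and simultaneously over all kernels, so they need no curvature, stability or differentiability. To our knowledge, no bound of the form (1.1) was known at this level of generality for a trained network.

### 1.1 Problem Formulation

Let $\sigma(t)=\max(t,0)$ and $f_\theta(x)=\sum_{j=1}^m w_j\sigma(u_j^Tx)$, with $x\in\mathbb R^d$. The training objective is

$$
\tfrac12\|y-f_\theta\|_n^2+\tfrac\lambda2\sum_j\big(w_j^2+|u_j|^2\big).
$$

Data points may lie on the kinks of the neurons, so we allow any subgradient there. A *gate* for $u$ is a function $s$ with $\mathbb 1\{u^Tx>0\}\le s(x)\le\mathbb 1\{u^Tx\ge0\}$. A *gradient flow* is an absolutely continuous path that satisfies, for almost every $t$ and some measurable choice of gates $s_{j,t}$ for $u_j(t)$,

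$$
\dot w_j=\langle y-f_\theta,\sigma(u_j^Tx)\rangle_n-\lambda w_j,\qquad 
\dot u_j=w_j\langle y-f_\theta,s_{j,t}(x)\,x\rangle_n-\lambda u_j. \tag{1.2}
$$

**Stationarity:** Here $\lambda>0$ and both right-hand sides vanish for some gates. This includes all local minima and all Clarke stationary points, however they were found.

**Training in progress:** Here $\lambda\ge0$, and the flow starts from a balanced initialization $|w_j(0)|=|u_j(0)|>0$, as in Dou and Liang.

## 2 Preliminaries and Summary

### 2.1 Notations

We write $\langle f,g\rangle_n=n^{-1}\sum_if(x_i)g(x_i)$, also for vectors in $\mathbb R^n$, and $\langle f,g\rangle_\mu=\int fg\,d\mu$. The Euclidean norm is $|\cdot|$, and $\|\rho\|$ is the mass of a finite positive measure. Put $L=\log(3nd)$.

Constants $C,C_0,\dots$ are absolute in case (G) below and depend only on $\kappa$ in case (S). An event is *likely* if its probability is at least $1-e^{-AL}$, where $A$ can be made any fixed number by enlarging the constants. Non-measurable suprema are understood in outer probability.

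### 2.2 Preliminaries

**Data.** We assume $|f_*|\le M$ and $\mathbf E[e^{t\xi}\mid x]\le e^{\tau^2t^2/2}$ for all real $t$. The input law satisfies one of two conditions.

* **(G)** $\mu$ is a centered Gaussian with any nonsingular covariance, scaled to have trace one.
* **(S)** For some $\kappa\ge1$ and all unit $v$,
$$\mathbf E e^{d(v^Tx)^2/\kappa^2}\le2,\qquad \mu(v^Tx=0)=0,\qquad \mu(v^Tx>0)\ge1/\kappa,$$
and $\mathbf E\big[|x|^2\,\big|\,x/|x|\big]\ge\kappa^{-2}$.

Condition (S) needs no independence of coordinates. It covers Gaussians with bounded condition number, and all densities on the unit sphere that are within constant factors of uniform.

**Kernels.** For a finite measure $\rho$ on the unit sphere, define

$$
H_\rho(x,x')=\int\sigma(u^Tx)\sigma(u^Tx')\,d\rho,\qquad 
K_\rho(x,x')=H_\rho(x,x')+x^Tx'\int\mathbb 1\{u^Tx>0,\ u^Tx'>0\}\,d\rho .
$$

The symbols $\mathcal H_\rho,\mathcal K_\rho$ denote both the RKHSs and the integral operators on $L^2(\mu)$. A network defines $\rho_\theta=\sum_j|u_j|^2\delta_{u_j/|u_j|}$. If it is balanced, meaning $|w_j|=|u_j|$ for all $j$, then $K_{\rho_\theta}$ is its tangent kernel.

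For $\mathcal R=\mathcal H_\rho$ or $\mathcal K_\rho$, define the sample and population ridge regressions

$$
\hat f_{\rho,\lambda}=\arg\min_{g\in\mathcal R}\ \|y-g\|_n^2+\lambda\|g\|_{\mathcal R}^2,\qquad 
f_{\rho,\lambda}=\arg\min_{g\in\mathcal R}\ \|f_*-g\|_\mu^2+\lambda\|g\|_{\mathcal R}^2 .
$$

Let $\mathcal A_\rho(\lambda)$ be the value of the second minimum.

At a stationary point, multiplying the two equations in (1.2) by $w_j$ and $u_j^T$ gives $w_j^2=|u_j|^2$. The first equation is the normal equation for ridge regression on the features $\sigma(u_j^Tx)$. Hence

$$
f_\theta=\hat f_{\rho_\theta,\lambda}\quad\text{with }\mathcal R=\mathcal H_{\rho_\theta}. \tag{2.1}
$$

This is Proposition 4.1 of Dou and Liang, with $\lambda$ rescaled.

**Effective dimension.** For a positive trace-class operator $A$, set $N(A;\gamma)=\operatorname{tr}A(A+\gamma)^{-1}$. The central quantity is

$$N_\rho(\lambda)=N(\mathcal K_\rho;\lambda).$$

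The function $N(\cdot\,;\gamma)$ is monotone and subadditive. It is at most $\operatorname{tr}A/\gamma$, and $N(aA;\gamma)\le aN(A;\gamma)$ for $a\ge1$.

For a random element $\psi$ of a Hilbert space, write $N(\psi;\gamma)=N(\mathbf E\psi\psi^*;\gamma)$. Applying a linear contraction to $\psi$ does not increase it. For every finite-dimensional subspace $V$,

$$
N(\psi;\gamma)\le\dim V+\gamma^{-1}\mathbf E\operatorname{dist}(\psi,V)^2. \tag{2.2}
$$

If $V$ is spanned by the eigenvectors with eigenvalues above $\gamma$, the right side is at most $2N(\psi;\gamma)$.

Let $(e_\omega)$ be functions in $L^2(\nu)$, indexed by a probability space $(\Omega,\rho)$. They define a random element $e_\omega$ of $L^2(\nu)$, and a random element $(e_\omega(x))_\omega$ of $L^2(\rho)$. The two have the same effective dimension, which we denote by $N_\nu(e;\gamma)$.

### 2.3 Organization and Summary

| Estimator | (G): any Gaussian covariance | (S): nearly isotropic |
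|---|---|---|
| Any stationary network | Theorem 3.1, Corollary 3.1 | Theorem 3.1, Corollary 3.1 |
| Ridge with any learned tangent kernel | not claimed (see Section 4) | Theorem 3.1 |
| Gradient flow at time $t$ | not claimed (see Section 4) | Theorem 3.2 |

**The feature kernel gives the bias and the tangent kernel gives the variance.**

> [Informal version of Corollary 3.1] Up to logarithms and lower-order terms, every stationary network is within squared distance $\tau^2N_\rho(\lambda)/n$ of the population ridge regression with its own kernel $H_\rho$.

**The integrated kernel gives the variance during training.**

> [Informal version of Theorem 3.2] Without weight decay, the part of $f_t$ driven by label noise has squared norm at most $\tau^2N(\int_0^t\mathcal K_r\,dr;1)/n$, up to logarithms.

Section 4 discusses sharpness and consequences. Section 5 states the tools, Section 6 contains the main proofs, and the Appendix proves the supporting results.

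## 3 Main Results: Generalization with Adaptive Kernels

Throughout, $\delta^2=C_0L^6/n$ for a sufficiently large constant $C_0$.

### 3.1 Bias and Variance at Any Stationarity

**Theorem 3.1 (All kernels at once).** *Take $\mathcal R=\mathcal H_\rho$ under (G), and either $\mathcal R=\mathcal H_\rho$ or $\mathcal R=\mathcal K_\rho$ under (S). With probability at least $1-1/n$, for all nonzero finite measures $\rho$ and all $\lambda\ge\delta^2\|\rho\|$,*

$$
\|\hat f_{\rho,\lambda}-f_{\rho,\lambda}\|_\mu^2\ \le\ \mathcal V_\rho(\lambda):=C\left[\frac{\tau^2L^4\,(N_\rho(\lambda)+1)}{n}+\frac{\delta^2\|\rho\|}{\lambda}\,\mathcal A_\rho(\lambda)+\delta^2M^2\right].
$$

The measure $\rho$ may therefore depend on the data in any way. Combining the theorem with (2.1) and the triangle inequality gives the result for networks.

**Corollary 3.1 (Any stationarity).** *On the same event, consider any width, any $\lambda>0$ and any stationary point $\theta$ such that $\rho=\rho_\theta$ satisfies $\lambda\ge\delta^2\|\rho\|$. Then*

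$$
\Big|\,\|f_\theta-f_*\|_\mu-\|\lambda(\mathcal H_\rho+\lambda)^{-1}f_*\|_\mu\Big|\le\mathcal V_\rho(\lambda)^{1/2}.
$$

*In particular,*

$$
\|f_\theta-f_*\|_\mu^2\le C\left[\mathcal A_\rho(\lambda)+\frac{\tau^2L^4(N_\rho(\lambda)+1)+M^2L^6}{n}\right].
$$

**Remark 3.1.** The first estimate is two-sided: the test error equals the population bias of the learned representation, up to the stated fluctuation. There is no representation error term. The learned kernel need not converge as $n$ grows, and it need not resemble a kernel learned from the population.

The condition on $\lambda$ says that $n\lambda$ exceeds the trace of the kernel by a logarithmic factor, which is the customary condition for fixed kernels. It can be checked from the trained weights. Since $\lambda\|\rho\|=\langle y-f_\theta,f_\theta\rangle_n\le\|y\|_n^2/4$, it holds at all stationary points as soon as $\lambda\ge\delta\|y\|_n/2$.

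### 3.2 Variance Along the Gradient Flow

Along (1.2), $w_j^2-|u_j|^2$ has derivative $-2\lambda(w_j^2-|u_j|^2)$, so the network stays balanced. On bounded time intervals the speed of a neuron is bounded by a multiple of its norm, so no neuron vanishes. For each $x$ and almost every $t$, the chain rule gives

$$
\dot f_t(x)=\langle K_t(x,\cdot),y-f_t\rangle_n-2\lambda f_t(x), \tag{3.1}
$$

$$
K_t(x,x')=\sum_j\Big[\sigma(u_j^Tx)\sigma(u_j^Tx')+w_j^2s_{j,t}(x)s_{j,t}(x')\,x^Tx'\Big].
$$

Kinks do not affect this formula, because $\dot u_j^Tx=0$ at almost every time when $u_j^Tx=0$.

Given the learned kernels, (3.1) is linear. Let $b_t$ solve it with the same kernels and the same initial function, but with the clean labels $f_*(x_i)$. For a frozen kernel, $f_t=b_t+(f_t-b_t)$ is the usual bias–variance decomposition. Set

$$\bar\rho_t=\int_0^te^{-2\lambda(t-r)}\rho_{\theta(r)}\,dr .$$

**Theorem 3.2 (Dynamic kernels).** *Assume (S). With probability at least $1-1/n$, for every width, every $\lambda\ge0$, every gradient flow from a balanced initialization, and every $t$ with $\|\bar\rho_t\|\le\delta^{-2}$,*

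$$
\|f_t-b_t\|_\mu^2\le C\,\frac{\tau^2L^4\,\big(N_{\bar\rho_t}(1)+1\big)}{n}.
$$

**Remark 3.2.** For a frozen kernel and $\lambda=0$, we have $N_{\bar\rho_t}(1)=N_\rho(1/t)$, the classical early-stopping variance. In general, the bound has no factor exponential in time and no restriction on how far the weights move. While the mass stays bounded, it holds up to times of order $n/L^6$.

## 4 Implications of the Generalization Theory

**Example: the gap between the two kernels is the cost of adaptivity.** A stationary network is a ridge regression with $H_\rho$, so one might expect the effective dimension of $H_\rho$ to govern its variance. This can be wrong by a factor of order $d$.

**Proposition 4.1 (Sharpness).** *Let $\mu=\mathcal N(0,I/d)$, $f_*=0$, $\xi\sim\mathcal N(0,1)$ and $n\ge CdL^6$. There is a $\lambda$ such that, with probability at least $1/2$, the global minimizer of width one satisfies $\lambda\ge\delta^2\|\rho\|$ and*

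$$
N(\mathcal H_\rho;\lambda)\le1,\qquad N_\rho(\lambda)\le d,\qquad \|f_\theta-f_{\rho,\lambda}\|_\mu^2\ge d/(Cn).
$$

Thus the variance term of Theorem 3.1 is attained up to logarithms. The gap between $\mathcal H$ and $\mathcal K$, which Dou and Liang identify as a benefit for approximation, also accounts for the statistical cost of learning the representation.

**Connections to norm bounds and parameter counting.** For a network of width $m$, we always have $N_\rho(\lambda)\le\min(md,\ C\|\rho\|/\lambda)$. It can be much smaller than both. Under (G), let $\alpha_1\ge\dots\ge\alpha_d$ be the input eigenvalues. Bounding the first $k$ input directions by rank and the others by trace gives

$$
N_\rho(\lambda)\le m(k+1)+\frac{\|\rho\|}{\lambda}\sum_{a>k}\alpha_a .
$$

If $\alpha_a=O(a^{-p})$ with $p>1$, the best $k$ gives $O\big(m+m^{1-1/p}(\|\rho\|/\lambda)^{1/p}\big)$. Charging each neuron the effective dimension of the input would instead give $m(\|\rho\|/\lambda)^{1/p}$.

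**Adaptation without structural assumptions.** The same tools let an estimator compete with an oracle who knows $f_*$ and picks the best kernel. The pairs $(\rho,\lambda)$ and $(\rho/\lambda,1)$ give the same regression, so we take $\lambda=1$.

**Proposition 4.2 (Oracle inequality).** *Take $\mathcal R$ as in Theorem 3.1 and $C_1$ sufficiently large. Over $\|\rho\|\le\delta^{-2}/2$ and $g\in\mathcal R$, let $(\hat\rho,\hat g)$ minimize*

$$\|y-g\|_n^2+\|g\|_{\mathcal R}^2+C_1\tau^2L^4N_\rho(1)/n$$

*to within $\tau^2/n$. With probability at least $1-1/n$,*

$$
\|\hat g-f_*\|_\mu^2\le C\inf_{\|\rho\|\le\delta^{-2}/2}\left[\mathcal A_\rho(1)+\frac{\tau^2L^4(N_\rho(1)+1)}{n}\right]+C\delta^2M^2 .
$$

The competitors include the kernels at initialization and kernels tailored to $f_*$. This estimator requires global optimization, whereas the results of Section 3 do not.

**Limits of the theory.** The condition $\lambda\ge\delta^2\|\rho\|$ excludes the ridgeless limit considered by Dou and Liang. The theorems also do not assert that training finds a kernel with small bias.

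Some isotropy is needed for the inequality behind the last two rows of the table. Take a Gaussian with $d=n+1$ and $\alpha_1=1/2$, with Gaussian noise. The last $n$ coordinates realize any activation pattern on the sample, including $\mathbb 1\{\xi_ix_{i1}>0\}$. This gate times the first coordinate has inner product of order $\tau$ with the noise. Yet it has norm at most one in the tangent space $\mathcal K_\rho$ of a single unit neuron, where $N_\rho(1)\le2$. Under (G), the proof must therefore use the regularity of the network function itself.

## 5 Gates, Effective Dimension and Noise

The idea of the proof is as follows. If the gates of a network have effective dimension $q$, then about $q$ of them represent the rest. Describing those in dimension $k$ takes about $qk$ parameters. We must show that the tangent kernel already contains these $qk$ dimensions.

### 5.1 The Tangent Kernel Counts Every Input Direction

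The tangent features are products of gates and input coordinates. If the two factors were independent, their spectra would multiply, as Kronecker-factored approximations assume (Martens and Grosse, 2015). In fact the gates are functions of the input.

**Theorem 5.1 (Tensor inequality).** *Let $z\in\mathbb R^k$ satisfy $|z|^2=k$ and $\mathbf Ee^{(v^Tz)^2/\kappa^2}\le2$ for all unit $v$. Let $\psi$ be a Hilbert-valued random element with $|\psi|\le1$, depending on $z$ in any way. For $\gamma>0$ and $\ell=\log(e+k+1/\gamma)$,*

$$
\tfrac12N(\psi\otimes z;\gamma)\ \le\ kN(\psi;\gamma)\ \le\ C_\kappa\big(\ell\,N(\psi\otimes z;\gamma)+1\big).
$$

Some loss is unavoidable. For uniform $z$ and $\psi\propto z^{\otimes p}$, the ranks of $\psi\otimes z$ and $\psi$ have ratio $(k+p)/(p+1)$. Related results concern exact ranks for generic inputs (Soudry and Hoffer, 2017) and spectra for independent random weights (Montanari and Zhong, 2022).

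### 5.2 From the Population to the Sample

The *hull* of a family of functions is the set of its integrals against signed measures of total variation at most one. Let $\mathcal B$ be the hull of $f_*/M$ together with:

* under (G), the functions $x\mapsto\mathbf E_Z\,\sigma(u^Tx+bZ)$, where $|u|^2+b^2\le1$ and $Z\sim\mathcal N(0,1)$;
* under (S), the functions $s(x)\,c^Tx$, where $s$ is a gate for a unit vector and $|c|\le1$.

Let $[g]$ be the gauge of $\mathcal B$. The next lemma follows the method of Srebro, Sridharan and Tewari (2010).

**Lemma 5.1 (Norm comparison).** *Each of the following events is likely.*

1. *$\big|\|g\|_n-\|g\|_\mu\big|\le\delta[g]$ for all $g$.*
2. *For an i.i.d. sample of size $n$ in $\mathbb R^k$, the sample and population norms differ by at most $\delta\sqrt k/4$ on the hull of the indicators of affine halfspaces. Under (S), the same holds for the hull of all gates for unit vectors, with $k=d$.*

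**Lemma 5.2 (Transfer of effective dimension).** *Let $(e_\omega)$ be indexed by a probability space. Suppose that $\|g\|_\nu^2\le2\|g\|_{\mu'}^2+\beta$ on its hull, where $\beta\le2\gamma$. Then $N_\nu(e;\gamma)\le CN_{\mu'}(e;\gamma)+2\beta/\gamma$.*

### 5.3 Unbiased Sparsification and the Noise Inequality

The next lemma combines determinantal subset selection (Dereziński et al., 2020) with Maurey's sampling argument.

**Lemma 5.3 (Sparsification).** *Let $E$ be a Hilbert space and let $T:E\otimes\mathbb R^p\to\mathbb R^n$ be linear, with $p\le k$. Suppose that, for some $\Lambda\ge1$ and all $e,c$,*

$$
|T(e\otimes c)_i|\le a_i(e)\,b_i(c),\qquad \frac1n\sum_ia_i(e)^2\le\|e\|^2,\qquad \max_{|I|\le k}\sum_{i\in I}b_i(c)^2\le\Lambda k|c|^2. \tag{5.1}
$$

*For a finite sum $g=\sum_\omega\rho_\omega T(e_\omega\otimes c_\omega)$ with $\rho_\omega>0$, put $q=N(\sum_\omega\rho_\omega e_\omega e_\omega^*;\gamma)$. There are a random set $S$ of indices, a random set $I\subset[n]$, and a random vector*

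$$\tilde g\in T\big(\operatorname{span}\{e_\omega:\omega\in S\}\otimes\mathbb R^p\big)+\mathbb R^I$$

*such that*

$$
\mathbf E\tilde g=g,\qquad \mathbf E\|\tilde g-g\|_n^2\le2\gamma\sum_\omega\rho_\omega|c_\omega|^2,\qquad \mathbf E\big(k|S|+|I|\big)\le6\Lambda kq .
$$

We apply it to functions of the form

$$
\text{(G)}\quad g(x)=\int c(u)\sigma(u^Tx)\,d\rho(u),\qquad\quad 
\text{(S)}\quad g(x)=\int s_\omega(x)\,c(\omega)^Tx\,d\rho(\omega). \tag{5.2}
$$

In case (S), $\rho$ is a finite measure on any measurable family of gates $s_\omega$ for unit vectors $u_\omega$. Then $N_\rho$ refers to its image under $\omega\mapsto u_\omega$. In both cases, $\|c\|$ is the $L^2(\rho)$ norm, and $[g]\le\|\rho\|^{1/2}\|c\|$.

**Proposition 5.1 (Uniform noise inequality).** *It is likely that, for all $\rho$, all $\lambda\ge\delta^2\|\rho\|$ and all $g$ as in (5.2),*

$$
|\langle\xi,g\rangle_n|\le C\tau L^2\sqrt{\frac{N_\rho(\lambda)+1}{n}}\ \big(\|g\|_n^2+\lambda\|c\|^2\big)^{1/2}.
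$$

Every $g$ in a space $\mathcal R$ allowed by Theorem 3.1 has a representation (5.2) with $\|c\|^2\le2\|g\|_{\mathcal R}^2$. For $\mathcal H_\rho$ under (S), use $\sigma(u^Tx)=s(x)u^Tx$. For $\mathcal K_\rho$, use the feature map $s(x)(I+uu^T)^{1/2}x$.

## 6 Main Proofs

**Proof of Theorem 5.1.** We use two standard facts.

* For $d_1\times d_2$ matrices $W_a$ and independent standard normals $Z_a$, we have $\mathbf E\|\sum Z_aW_a\|\le\sqrt{2v\log(d_1+d_2)}$, where $v=\max(\|\sum W_aW_a^*\|,\|\sum W_a^*W_a\|)$. This is the noncommutative Khintchine inequality (Tropp, 2015, Theorem 4.1.1).
* For bounded $U\subset\mathbb R^k$, with probability at least $1-2e^{-h^2}$, we have $\sup_{v\in U}|v^Tz|\le C\kappa\big(\mathbf E\sup_{v\in U}|v^TZ|+h\sup_{v\in U}|v|\big)$. This is Talagrand's comparison theorem (Vershynin, 2018, Section 8.6).

For the first inequality, apply (2.2) to $V\otimes\mathbb R^k$, where $V$ is the eigenspace of $\mathbf E\psi\psi^*$ above $\gamma$.

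For the second, let $q=N(\psi;\gamma)$ and $\chi=(\mathbf E\psi\psi^*+\gamma)^{-1/2}\psi$. Then $\mathbf E\chi\chi^*\preceq I$, $\mathbf E|\chi|^2=q$ and $|\chi|^2\le1/\gamma$. Since $\chi$ is a contraction of $\psi/\sqrt\gamma$,

$$N':=N(\chi\otimes z;1)\le N(\psi\otimes z;\gamma).$$

Let $\Gamma$ be the second-moment operator of $\chi\otimes z$. Its trace is $kq$. By Cauchy–Schwarz over the coordinates of $z$, its norm is at most $k$. Hence $N'\ge kq/(1+k)\ge q/2$, which proves the claim when $k\le C_\kappa\ell$.

For larger $k$, let $P$ project onto the eigenvalues of $\Gamma$ above one. Its rank satisfies $r\le\min(2N',k/\gamma)$, and $\operatorname{tr}\Gamma(I-P)\le2N'$. If $r=0$ we are done.

Otherwise, let $\iota_a$ denote tensoring with the $a$-th basis vector of $\mathbb R^k$. The partial trace $D=\sum_a\iota_a^*P\iota_a$ has trace $r$. For $t\ge1$, let $\Pi$ project onto its eigenvalues above $t$, so that $\operatorname{rank}\Pi\le r/t$. The operators $W_a=P\iota_a(I-\Pi)$ satisfy

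$$
\sum_aW_aW_a^*\preceq I,\qquad\sum_aW_a^*W_a=(I-\Pi)D(I-\Pi)\preceq tI .
$$

Jointly they are matrices with $r$ rows and at most $rk$ columns, and $\|\sum v_aW_a\|\le|v|$. The two facts above show that $W(z)=\sum z_aW_a$ satisfies $\|W(z)\|^2\le C'_\kappa t\ell$ outside an event of probability $2e^{-2\ell}$.

Now $P(\chi\otimes z)=P(\Pi\chi\otimes z)+W(z)\chi$. The operator-norm bound on $W(z)$ applies however $\chi$ depends on $z$. Therefore

$$
kq=\operatorname{tr}\Gamma\le2N'+2k\,\mathbf E|\Pi\chi|^2+2\,\mathbf E\|W(z)\|^2|\chi|^2
\le2N'+\frac{4kN'}t+2C'_\kappa t\ell q+\frac{4k}{\gamma}e^{-2\ell}.
$$

The last term is at most $4$. Take $t=k/(4C'_\kappa\ell)$ and absorb $kq/2$ into the left side. ∎

**Proof of Lemma 5.3.** Let $G$ be the Gram matrix of the vectors $\sqrt{\rho_\omega/\gamma}\,e_\omega$. Draw a set $S_0$ with probability $\det G_{S_0}/\det(I+G)$. Then $\mathbf E|S_0|=\operatorname{tr}G(I+G)^{-1}=q$.

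Let $r_\omega$ be the component of $e_\omega$ orthogonal to the vectors indexed by $S_0$, and put $q_0=\sum_\omega\rho_\omega\|r_\omega\|^2/\gamma$. The base-times-height formula gives

$$q_0\det G_{S_0}=\sum_{\omega\notin S_0}\det G_{S_0\cup\{\omega\}}.$$

Summing over $S_0$ shows that $\mathbf Eq_0=\mathbf E|S_0|$. Fix an $S_0$ with $|S_0|+q_0\le2q$.

Let $I_\omega$ index the $\min(k,n)$ largest values of $b_i(c_\omega)$. Split $T(r_\omega\otimes c_\omega)=h_\omega+h'_\omega$, with $h'_\omega$ supported on $I_\omega$ and $h_\omega$ on its complement. By (5.1),

$$
\|h_\omega\|_n^2\le\Lambda\|r_\omega\|^2|c_\omega|^2,\qquad 
\tfrac1n|h'_\omega|_1\le\sqrt{\Lambda k/n}\,\|r_\omega\|\,|c_\omega| .
$$

Put $v=\gamma\sum\rho_\omega|c_\omega|^2$ and $h'=\sum\rho_\omega h'_\omega$, so that

$$g=\sum\rho_\omega T\big((e_\omega-r_\omega)\otimes c_\omega\big)+\sum\rho_\omega h_\omega+h'.$$

Keep the first sum unchanged. In the second, retain each term independently with probability $\min(1,\Lambda\rho_\omega\|r_\omega\|^2/\gamma)$, and divide it by that probability. The variance is at most $v$, and at most $\Lambda q_0$ terms are retained on average. For each retained term, add $\omega$ to $S_0$ and add $I_\omega$ to $I$. Let $S$ be the enlarged set.

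For the last part, Cauchy–Schwarz gives $|h'|_1/n\le W:=\sqrt{\Lambda kq_0v/n}$. If $W>0$, retain each coordinate $i$ independently with probability $\min(1,|h'_i|W/v)$, divide it by that probability, and add $i$ to $I$. The variance is at most $v$, and at most $nW^2/v=\Lambda kq_0$ coordinates are retained on average.

The resulting vector is unbiased, and $\mathbf E(k|S|+|I|)\le k|S_0|+3\Lambda kq_0\le6\Lambda kq$. ∎

**Proof of Proposition 5.1.** Replacing $(\rho,\lambda,c)$ by $(\rho/\|\rho\|,\lambda/\|\rho\|,\|\rho\|c)$, we may assume $\|\rho\|=1$ and $\lambda\ge\delta^2\ge1/n$. None of the events below depends on $\rho$, $\lambda$ or $c$.

*Step 1: decomposition into blocks.* We construct at most $CL$ blocks. Block $j$ has a size $k_j$, a scale $\gamma_j$, features $e^j_\omega$, a population law $\mu_j$, a sample law $\nu_j$, and a map $T_j$ as in Lemma 5.3 with $E=L^2(\nu_j)$. Both $\nu_j$ and $T_j$ depend only on the inputs. On the sample we will have

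$$
g=\sum_j\int T_j\big(e_\omega^j\otimes c^j(\omega)\big)\,d\rho,\qquad 
\sum_j\gamma_j\|c^j\|^2\le2\lambda\|c\|^2,\qquad\|c^j\|\le\|c\|. \tag{6.1}
$$

Under (S), one block suffices. Take $k=d$, $\gamma=d\lambda$, the gates as features, and coefficients $c/\sqrt d$. The laws are $\mu$ and the empirical law. Put $z_i=\sqrt d\,x_i$ and $T(e\otimes c)_i=e(x_i)\,c^Tz_i$. In (5.1), use $a_i(e)=|e(x_i)|$ and $b_i(c)=|c^Tz_i|$.

Under (G), write $x=\Sigma^{1/2}z$ with $\Sigma=\operatorname{diag}(\alpha_1,\dots,\alpha_d)$ in decreasing order. Let $k_j=2^j\lceil16L\rceil$, and let $\mathbf E_j$ integrate out the coordinates beyond $k_j$. We decompose

$$g=\mathbf E_0g+\sum_{j\ge1:\ k_{j-1}<d}(\mathbf E_jg-\mathbf E_{j-1}g).$$

Block zero has $e_u^0=\mathbf E_0\sigma(u^Tx)$, $c^0=c$ and $\gamma_0=\lambda$. Its laws are $\mu$ and the empirical law, and $T_0(e\otimes c)_i=c\,e(x_i)$.

For $j\ge1$, let $D=(k_{j-1},k_j]\cap[d]$. Take an independent standard Gaussian $z'$, and an angle $\phi$ uniform on $[0,\pi/2]$. Following the Maurey–Pisier rotation argument (Pisier, 1986), set

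$$
\tilde z=\big(z_{\le k_{j-1}},\ z_D\sin\phi+z'_D\cos\phi\big),\qquad\dot z=z_D\cos\phi-z'_D\sin\phi .
$$

Let $e_u^j=\mathbf E_j\mathbb 1\{u^Tx>0\}$. This smoothed gate depends on at most $k_j$ coordinates. Integrating the derivative in $\phi$ gives, for every $z$,

$$
(\mathbf E_j-\mathbf E_{j-1})\sigma(u^Tx)=\tfrac\pi2\,\mathbf E_{\phi,z'}\big[e_u^j(\tilde z)\ \dot z^T\Sigma_D^{1/2}u_D\big].
$$

Accordingly, define

$$
T_j(e\otimes c)_i=\tfrac\pi2\,\mathbf E_{\phi,z'}\big[e(\tilde z_i)\,c^T\dot z_i\big],\qquad 
c^j(u)=c(u)\Sigma_D^{1/2}u_D,\qquad\gamma_j=\lambda/\alpha_{k_{j-1}} .
$$

Let $\mu_j$ be the standard Gaussian law. Let $\nu_j$ be the average over $i$ of the law of $\tilde z_i$ given $z_i$. Then (6.1) holds, because the squared norms $|u_D|^2$ sum to at most one. Also $\gamma_j\ge\lambda k_j/2$, because $\alpha_a\le1/a$. By Cauchy–Schwarz we may use

$$a_i(e)^2=\mathbf E_{\phi,z'}\,e(\tilde z_i)^2,\qquad b_i(c)^2=C\big(|c|^2+(c^Tz_{i,D})^2\big).$$

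In both cases, a net of the sphere and a union bound over subsets show that the following is likely, for every block $D$ of coordinates and every nonempty $I$:

$$
\sup_{|c|=1}\sum_{i\in I}(c^Tz_{i,D})^2\le C\big(|D|+|I|L\big). \tag{6.2}
$$

So every block satisfies (5.1) with $\Lambda=CL$.

*Step 2: each block is paid for by the tangent kernel.* Put $q_j=N_{\mu_j}(e^j;\gamma_j)$. We claim that

$$
k_jq_j\le CL\,(N_\rho(\lambda)+1). \tag{6.3}
$$

Let $\psi(x)=(\mathbb 1\{u^Tx>0\})_u\in L^2(\rho)$. Then $|\psi|\le1$ and $N_\rho(\lambda)\ge N(\psi\otimes x;\lambda)$.

Under (S), put $\bar z=\sqrt d\,x/|x|$. Conditional Jensen gives $\mathbf Ee^{(v^T\bar z)^2/\kappa^4}\le2$. Since $\psi$ depends only on $\bar z$, the second moment of $\psi\otimes x$ dominates $(\kappa^2d)^{-1}$ times that of $\psi\otimes\bar z$. Theorem 5.1 gives (6.3).

Under (G), block zero has $q_0\le N(\mathcal H_\rho;\lambda)\le N_\rho(\lambda)$, since $\mathbf E_0$ is a contraction. As $k_0\le CL$, (6.3) holds there.

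For $j\ge1$, contraction gives $q_j\le N(\psi;\gamma_j)$. Put $k=k_{j-1}$, $\bar z=\sqrt k\,z_{\le k}/|z_{\le k}|$ and $F=\{|z_{\le k}|^2\ge k/2\}$. The first $k$ variances are at least $\alpha_k$, so

$$
N_\rho(\lambda)\ge N(\psi\otimes z_{\le k};\gamma_j)\ge\tfrac12N(\mathbb 1_F\psi\otimes\bar z;\gamma_j).
$$

Theorem 5.1 bounds $kN(\mathbb 1_F\psi;\gamma_j)$ by $CL(N_\rho(\lambda)+1)$. The remainder satisfies $kN(\mathbb 1_{F^c}\psi;\gamma_j)\le ke^{-k/16}/\gamma_j\le1$. Subadditivity proves (6.3).

*Step 3: passage to the sample.* We show that (6.3) also holds for $\hat q_j=N_{\nu_j}(e^j;\gamma_j)$. For block zero under (G), Lemmas 5.1(1) and 5.2 give $\hat q_0\le C(q_0+1)$, which suffices.

For every other block, it is likely that $\|h\|_{\nu_j}^2\le2\|h\|_{\mu_j}^2+\beta_j$ on the hull of the features, with $\beta_j=\min(1,\delta^2k_j/2)$. Under (S), this follows from Lemma 5.1(2) and $|h|\le1$.

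Under (G), the features are averages of indicators of affine halfspaces. For fixed $\phi$ and independent $z'_i$, the points $\tilde z_i$ are i.i.d. with law $\mu_j$, so Lemma 5.1(2) applies to them. By Markov's inequality, it is likely that its conditional failure probability, given the inputs, is at most $1/n$. Averaging over $\phi$ and the $z'_i$, and using $|h|\le1$, gives the stated bound.

Each of these features has mean at least $1/\kappa$ under (S), and mean $1/2$ under (G). Their second-moment operator thus has an eigenvalue at least $1/C$. Hence $\beta_j/\gamma_j\le\min(1,1/\gamma_j)\le Cq_j$, and Lemma 5.2 gives $\hat q_j\le Cq_j$.

*Step 4: finite dictionaries.* Let $\eta=e^{-5L}$. The set of all possible features in block $j$ has an $\eta$-net $\mathcal E_j$ in $L^2(\nu_j)$ with $\log|\mathcal E_j|\le Ck_jL$.

* Under (S), linear forms have at most $(Cn)^d$ sign vectors on the sample. Almost surely each has at most $d-1$ zeros. Use a grid for the gate values at those zeros.
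* In block zero under (G), the features are indexed by a subset of the unit ball of $\mathbb R^{k_0+1}$. They are $C\sqrt L$-Lipschitz in the index, on the likely event $\max_i|x_i|\le C\sqrt L$.
* In the other blocks, the features are the normal distribution function, or the step function, composed with a linear form. Each family has pseudo-dimension at most $k_j$. Its covering number is therefore at most $(C/\eta)^{Ck_j}$ under any probability law (Haussler, 1992).

Round each feature to its net, and average the coefficients of features with the same image. This does not increase $\|c^j\|$. It changes $g$ by at most $C\|c\|/n$ in $\|\cdot\|_n$, because (5.1) gives $\|T_j(e\otimes c)\|_n\le\sqrt{\Lambda k_j}\,\|e\||c|$. The new effective dimension is at most $2\hat q_j+2\eta^2/\gamma_j$, so (6.3) still holds. Call the rounded vector $g^\circ$.

*Step 5: the union bound.* For $S_j\subset\mathcal E_j$ and $I\subset[n]$, define

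$$
V=\sum_jT_j\big(\operatorname{span}S_j\otimes\mathbb R^{p_j}\big)+\mathbb R^I,\qquad|V|=\sum_jk_j|S_j|+|I|,
$$

where $p_j\le k_j$ is the dimension of $c^j$. Then $\dim V\le|V|$, and at most $e^{CrL}$ choices have $|V|=r$. This family depends only on the inputs. By the sub-Gaussian tail bound for projections, it is likely that

$$\|P_V\xi\|_n^2\le C\tau^2L|V|/n\quad\text{for all }V.$$

Apply Lemma 5.3 independently in each block. We obtain a random $V$ and an unbiased estimate $\tilde g\in V$ of $g^\circ$. By (6.1) and (6.3),

$$\mathbf E|V|\le CL^3(N_\rho(\lambda)+1),\qquad\mathbf E\|\tilde g\|_n^2\le\|g^\circ\|_n^2+4\lambda\|c\|^2 .$$

Taking expectations over this auxiliary randomness only,

$$
|\langle\xi,g^\circ\rangle_n|\le\mathbf E\,\|P_V\xi\|_n\|\tilde g\|_n\le C\tau\sqrt{L\,\mathbf E|V|/n}\ \big(\mathbf E\|\tilde g\|_n^2\big)^{1/2}.
$$

This is the desired bound for $g^\circ$. The choice $I=[n]$ gives $\|\xi\|_n\le C\tau\sqrt L$. Since $\lambda\ge1/n$, the rounding error is absorbed. ∎

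**Proof of Theorem 3.1.** Work on the events of Lemma 5.1(1) and Proposition 5.1. Normalize $\|\rho\|=1$ and put $\varepsilon=\delta/\sqrt\lambda\le1$. Define the norm $\|a\|_\star^2=\|a\|_\mu^2+\lambda[a]^2$. Lemma 5.1 gives $\big|\|a\|_n^2-\|a\|_\mu^2\big|\le2\varepsilon\|a\|_\star^2$. By polarization,

$$|\langle a,b\rangle_n-\langle a,b\rangle_\mu|\le4\varepsilon\|a\|_\star\|b\|_\star .$$

Let $h=\hat f_{\rho,\lambda}-f_{\rho,\lambda}$, $\Delta=f_*-f_{\rho,\lambda}$ and $Q^2=\|h\|_n^2+\lambda\|h\|_{\mathcal R}^2$. Test the two normal equations against $h$ and subtract:

$$Q^2=\langle\xi,h\rangle_n+\langle\Delta,h\rangle_n-\langle\Delta,h\rangle_\mu .$$

Since $[g]\le\sqrt2\|g\|_{\mathcal R}$, Lemma 5.1 gives $\|h\|_\star\le CQ$. Also $\|\Delta\|_\star\le C(\mathcal A_\rho(\lambda)^{1/2}+\sqrt\lambda M)$. Proposition 5.1 now yields

$$
Q\le C\Big[\tau L^2\sqrt{(N_\rho(\lambda)+1)/n}+\varepsilon\,\mathcal A_\rho(\lambda)^{1/2}+\delta M\Big].
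$$

Use $\|h\|_\mu\le CQ$ and undo the normalization. ∎

**Proof of Theorem 3.2.** Let $v_t=f_t-b_t$, and define

$$a_j=\langle\xi-v_t,\sigma(u_j^Tx)\rangle_n,\qquad p_j=w_j\langle\xi-v_t,s_{j,t}(x)\,x\rangle_n.$$

By (3.1), $v_0=0$ and

$$\dot v_t(x)=\sum_js_{j,t}(x)\,(a_ju_j+w_jp_j)^Tx-2\lambda v_t(x).$$

Integrating puts $v_t$ in the form (5.2). The index set is $[0,t]\times[m]$, the measure is $e^{-2\lambda(t-r)}|u_j(r)|^2dr$, and the coefficient is $c=(a_ju_j+w_jp_j)/|u_j|^2$. The image of this measure on the sphere is $\bar\rho_t$. Since the network is balanced,

$$\|c\|^2\le2E_t,\qquad E_t=\int_0^te^{-2\lambda(t-r)}D_r\,dr,\qquad D_r=\sum_j\big(a_j^2+|p_j|^2\big).$$

Put $U_t=\langle\xi,v_t\rangle_n-\frac12\|v_t\|_n^2$. Differentiation gives

$$\dot U_t=D_t-2\lambda U_t+\lambda\|v_t\|_n^2,\qquad\dot E_t=D_t-2\lambda E_t .$$

Both start at zero, so $U_t\ge E_t$. Therefore $\|v_t\|_n^2+\|c\|^2\le2\langle\xi,v_t\rangle_n$. Proposition 5.1, with measure $\bar\rho_t$ and ridge parameter one, gives

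$$\|v_t\|_n^2+\|c\|^2\le C\tau^2L^4\big(N_{\bar\rho_t}(1)+1\big)/n .$$

Finally, Lemma 5.1 gives $\|v_t\|_\mu\le\|v_t\|_n+\delta\|\bar\rho_t\|^{1/2}\|c\|\le\|v_t\|_n+\|c\|$. ∎

## A Appendix: Supporting Results

**Proof of Lemma 5.1.** We first prove a general statement. Let a class containing zero have an envelope $F$ with $\mathbf EF^4\mathbb 1\{F>R\}\le R^4/n$. Suppose it is likely that $2n$ i.i.d. points satisfy

$$
\mathbf E_\epsilon\sup_g\Big|\sum_{i\in J}\epsilon_ig(x_i)\Big|\le R\sqrt{|J|}\quad\text{for all }J\subset[2n], \tag{A.1}
$$

where the $\epsilon_i$ are random signs. We claim it is likely that $\sup_g\big|\|g\|_n-\|g\|_\mu\big|\le CRL^2/\sqrt n$.

Scale to $R=1$ and fix points satisfying (A.1). On them the class is bounded by one, and its fat-shattering dimension at scale $t$ is at most $C/t^2$. For such a class, Alon et al. (1997) bound the logarithm of the sup-norm covering number by $C(1+\mathrm{fat}(t/C))\log^2(Cn/t)$. For $t<1/n$, use the volume bound $2n\log(3/t)$ instead. The sup-norm entropy integral is then at most $CL^2$.

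Swap $x_i$ and $x_{n+i}$ at random. On the subclass $\sum_{i\le2n}g(x_i)^2\le r^2$, the process $\sum_{i\le n}\epsilon_i(g(x_i)^2-g(x_{n+i})^2)$ has sub-Gaussian increments of size $Cr\|g-g'\|_\infty$. By Dudley's inequality, it is likely that its supremum is at most $CrL^2$, simultaneously for all dyadic $r\in[1,2\sqrt{2n}]$.

Let $a,b$ be the Euclidean norms of $g$ on the two half-samples. We have shown $|a^2-b^2|\le CL^2\max(1,\sqrt{a^2+b^2})$, and hence $|a-b|\le CL^2$.

For fixed $g$, the envelope condition gives $\mathbf Eg^4\le\|g\|_\mu^2+1/n$. Thus

$$\mathbf E\big(\|g\|_n-\|g\|_\mu\big)^2\le\min\Big(2\|g\|_\mu^2,\ \frac{\mathbf Eg^4}{n\|g\|_\mu^2}\Big)\le\frac2n .$$

So the norm on the second half-sample is within $2/\sqrt n$ of $\|g\|_\mu$ with probability at least $1/2$. Conditioning on the first half proves the claim.

It remains to check the hypotheses. Taking hulls does not change the left side of (A.1), and the function $f_*/M$ adds at most $\sqrt{|J|}$.

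For part 2, the restrictions to the sample are convex combinations of at most $e^{CkL}$ zero-one vectors. For gates, this uses the fact that each hyperplane through the origin contains at most $d-1$ sample points. The finite maximal inequality gives $R=C\sqrt{kL}$, with $F=1$.

For part 1, take $F=1+|x|$ and $R=CL$. The envelope condition holds because $|x|$ is sub-Gaussian. Under (G), (A.1) follows from Jensen's inequality in $Z$, the contraction principle, and the likely event $\max_i|x_i|\le C\sqrt L$.

Under (S), (6.2) for $2n$ points shows that the matrix $X_J$ of inputs indexed by $J$ has norm at most $C(1+\sqrt{|J|L/d})$. By Cauchy–Schwarz, the Rademacher average is at most $\|X_J\|\sqrt{|J|}$. By the maximal inequality over gate patterns and a net for $c$, it is also at most $C\|X_J\|\sqrt{dL}$. The smaller of these bounds is at most $CL\sqrt{|J|}$.

Taking $C_0$ large gives both parts. ∎

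**Proof of Lemma 5.2.** Let $\Pi$ be the spectral projection, above $\gamma$, of the operator on $L^2(\rho)$ with kernel $\langle e_\omega,e_{\omega'}\rangle_{\mu'}$. Let $r$ be its rank, and set

$$h_\omega=e_\omega-\int\Pi(\omega,\omega')e_{\omega'}\,d\rho(\omega').$$

The subtracted terms lie in the span of $r$ functions, and $r+\gamma^{-1}\int\|h_\omega\|_{\mu'}^2d\rho\le2N_{\mu'}(e;\gamma)$. The function $h_\omega/(1+\Pi(\omega,\omega)^{1/2})$ belongs to the hull, and $\int\Pi(\omega,\omega)\,d\rho=r$. Therefore

$$\int\|h_\omega\|_\nu^2\,d\rho\le2\int\|h_\omega\|_{\mu'}^2\,d\rho+2\beta(1+r).$$

Apply (2.2) in $L^2(\nu)$. ∎

**Proof of Proposition 4.1.** Write $\sigma_u=\sigma(u^Tx)$ for unit $u$, so that $\|\sigma_u\|_\mu^2=1/(2d)$. For a small absolute constant $a>0$, the following events hold together with probability at least $1/2$:

* $\frac12\le\|\sigma_u\|_n/\|\sigma_u\|_\mu\le2$ for all $u$, by Lemma 5.1;
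* $\sup_u|\langle\xi,\sigma_u\rangle_n|\le C/\sqrt n$, by contraction and Markov's inequality;
* $|n^{-1}\sum_i\xi_ix_i|\ge4a/\sqrt n$, since this vector is Gaussian given $\xi$.

Set $\lambda=a/\sqrt n$. Since $\sigma_u-\sigma_{-u}=u^Tx$, some $u$ has $|\langle\xi,\sigma_u\rangle_n|\ge2\lambda$.

At width one, the objective reduces to $\frac12\|\xi-b\sigma_u\|_n^2+\lambda|b|$, with $\|\rho\|=|b|$. For each $u$, the best $b$ lowers it from its value at zero by $\frac12\|b\sigma_u\|_n^2$, where

$$\|b\sigma_u\|_n=\big(|\langle\xi,\sigma_u\rangle_n|-\lambda\big)_+\big/\|\sigma_u\|_n .$$

The global minimizer maximizes this quantity. Hence $\|f_\theta\|_\mu^2\ge d/(Cn)$ and $\|\rho\|\le Cd/\sqrt n$. The latter gives $\lambda\ge\delta^2\|\rho\|$ when $n\ge CdL^6$. The two kernels have ranks at most $1$ and $d$, and $f_{\rho,\lambda}=0$. ∎

**Proof of Proposition 4.2.** Fix a competitor $(\rho,g)$, and write $\|g\|$ and $\|\hat g\|$ for the respective RKHS norms. The function $\hat g-g$ lies in the RKHS for $\hat\rho+\rho$, with squared norm at most $\|\hat g\|^2+\|g\|^2$. Proposition 5.1 and subadditivity give

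$$
2\langle\xi,\hat g-g\rangle_n\le\tfrac14\big(\|\hat g-g\|_n^2+\|\hat g\|^2+\|g\|^2\big)+C\tau^2L^4\,\frac{N_{\hat\rho}(1)+N_\rho(1)+1}{n}.
$$

Insert this into the inequality comparing the two objective values. For $C_1\ge C$, the penalty absorbs the term in $N_{\hat\rho}(1)$, leaving

$$
\|\hat g-f_*\|_n^2+\|\hat g\|^2\le C\Big[\|g-f_*\|_n^2+\|g\|^2+\tau^2L^4(N_\rho(1)+1)/n\Big].
$$

By Lemma 5.1, the sample and population norms of $g-f_*$ differ by at most $\|g\|+\delta M$, and likewise for $\hat g$. Take the infimum over $(\rho,g)$. ∎
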